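# Signed Lookahead: Making the Cost of EMA-Nesterov's Memory Additive in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

EMA-Nesterov extrapolates along an exponential moving average (EMA) of past updates. Its known guarantees deteriorate with the memory $K=1/(1-\gamma)$, where $\gamma$ is the EMA rate. This work studies how much of that loss is necessary on $L$-smooth convex problems, when $K\ge2$ and the base optimizer is exact gradient descent with learning rate $1/L$. The answer depends on the sign of the lookahead step sizes.

With nonnegative step sizes, the best worst-case error after $T$ iterations is of order $\min\{1/T,K/T^2\}$. For condition number $\kappa\ge5$, the best asymptotic convergence time is of order $\min\{\kappa,\sqrt{K\kappa}\}$. We construct explicit signed schedules with which the same recursion does better. They attain Nesterov's $O(1/T^2)$ rate with a constant independent of $K$ after $O(K\log K)$ iterations, and they attain convergence time $O(K+\sqrt\kappa)$. A two-dimensional example, together with the classical lower bound, shows that this burn-in is optimal in order, as is this convergence time for $K\le\kappa$. Our lower bounds hold even for step sizes chosen with full knowledge of the objective.

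## 1 Introduction

Nesterov's method (Nesterov, 1983) accelerates gradient descent by extrapolating along the most recent update. In neural network training that update oscillates, which led Yau et al. (2026) to extrapolate along an EMA of the updates. Their algorithm, EMA-Nesterov, improves several optimizers in language model pre-training, with memories $K$ between 100 and 1000.

The accompanying theory charges a substantial price for this memory. The convex error bound is $O(K^3/T^2)$, and the strongly convex bound contracts by $1-1/\sqrt{K\kappa}$ per iteration. Some multiplicative loss looks unavoidable, because each new gradient enters the lookahead direction with weight only $1/K$.

We show that a multiplicative loss is indeed unavoidable for *optimistic* lookahead, which never steps against the averaged direction. It can be removed by also taking *pessimistic* steps. Yau et al. use this term for the interpolation step of Zhang et al. (2019), and suggest that such steps may be unable to accelerate. When they alternate with long optimistic steps, however, two iterations of EMA-Nesterov do the work of one Nesterov iteration. The only remaining cost is the time that the EMA needs to forget, as summarized in Table 1.

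| Lookahead step sizes | Convex error | Strongly convex convergence time |
|---|---|---|
| Nesterov (1983), $K=1$ | $\Theta(1/T^2)$ | $\Theta(\sqrt\kappa)$ |
| Yau et al. (2026) | $O(K^3/T^2)$ | $O(\sqrt{K\kappa})$ for $K<\kappa$ |
| **Best nonnegative schedule (ours)** | $\Theta(\min\{1/T,K/T^2\})$ | $\Theta(\min\{\kappa,\sqrt{K\kappa}\})$ |
| **Best real schedule (ours)** | $\Theta(1/T)$ for $T\le K$; $\Theta(1/T^2)$ for $T\ge32K\ln K$ | $\Theta(\min\{\kappa,K+\sqrt\kappa\})$ |

*Table 1: Worst-case performance, as defined in Section 2, with exact gradients and learning rate $1/L$. The last two rows assume $K\ge2$, and the last column assumes $\kappa\ge5$. All hidden constants are universal.*

**Our Contributions.** In the setting of Table 1, we prove the following.

- We construct signed schedules that reach normalized error $\varepsilon$ in $O(K\log K+\varepsilon^{-1/2})$ iterations on convex problems, and in $O(K\log K+(K+\sqrt\kappa)\log(1/\varepsilon))$ iterations on strongly convex problems (Theorems 1 and 2). Only the lookahead step sizes are changed.
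- We construct a function of two variables on which no real schedule accelerates before the EMA has forgotten its initialization (Theorem 3).
- We show that a $K$-independent $O(1/T^2)$ rate requires negative step sizes of order $K$, which is the size that our schedules use. A corresponding lower bound holds for a general class of optimistic low-pass filters (Theorem 4).
- For nonnegative schedules, we reduce the factor $K^3$ to the optimal factor $K$ (Proposition 5).

## 2 Understanding EMA Lookahead as a Pivoting Line

We first rewrite EMA-Nesterov in a form that exposes the role of the sign. Starting from $x^0$ and $m^0=0$, the algorithm performs
$$
y^t=x^t+\beta_tm^t,\qquad x^{t+1}=y^t-\alpha_t\nabla f(y^t),\qquad m^{t+1}=\gamma m^t+(1-\gamma)(x^{t+1}-x^t).\tag{1}
$$
We take $\alpha_t=1/L$ except in Theorem 4, and write $\delta=1-\gamma=1/K$. Yau et al. require $\beta_t\ge0$. We also consider $\beta_t<0$.

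**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0\le\mu<L$. It has a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$. We write $f^\star=f(x^\star)$ and $\kappa=L/\mu$.

For a class of schedules, the *worst-case error* $\mathcal E_T$ is the infimum over that class of the supremum of $(f(x^T)-f^\star)/(LR^2)$ under Assumption 1, over all dimensions. For $\mu>0$, the *convergence time* is $\Theta(\tau)$ if both the lower and upper limits of $T/\ln(1/\mathcal E_T)$, as $T\to\infty$, are within universal factors of $\tau$.

Define $u^t=m^t/\delta$, $z^t=x^t-\gamma u^t$ and $\theta_t=\gamma+\delta\beta_t$. Then (1) gives
$$
\begin{aligned}
y^t&=z^t+\theta_tu^t,\\
u^{t+1}&=x^{t+1}-z^t=\theta_tu^t-\alpha_t\nabla f(y^t),\\
z^{t+1}&=z^t+\delta u^{t+1}=\gamma z^t+\delta x^{t+1}.
\end{aligned}\tag{2}
$$
Thus $z^t$ is the EMA of the iterates, and the schedule selects a query point on a line through $z^t$. The gradient step turns this line about the pivot $z^t$. For every real $k$,
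$$
v=z^t+k(y^t-z^t)\quad\Longrightarrow\quad v-k\alpha_t\nabla f(y^t)=z^t+k(x^{t+1}-z^t)=z^{t+1}+(k-\delta)u^{t+1}.\tag{3}
$$
So a point on the line that is $k$ times as far from the pivot as the query receives a gradient step that is $k$ times as long.

Acceleration needs two things. An auxiliary point $v$ must take long gradient steps, which calls for queries *near* the pivot. The pivot must also keep up with the trajectory, which calls for *far* queries, since it covers only a fraction $\delta$ of the distance to each iterate. If $\beta_t\ge0$, then $\theta_t\ge\gamma$, and the schedule needs order $K$ iterations to bring a far query back toward the pivot. A negative $\beta_t$ can do so in one iteration.

## 3 Signed Lookahead

### 3.1 Alternating Near and Far Lookahead

The discussion above suggests giving the two tasks to different iterations.

> **Algorithm 1: EMA-Nesterov with alternating lookahead**
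>
> **Input:** $x^0$, $\gamma\in[1/2,1)$, sequences $\beta_n^{\rm near}$ and $\beta_n^{\rm far}$, iterations $T$.
>
> 1. Run (1) with $\beta_t=0$ for $t<T_w:=\lceil K\rceil+\lceil K\ln K\rceil$.
> 2. For $n=0,1,\dots$, continue with $\beta_{T_w+2n}=\beta_n^{\rm near}$ and $\beta_{T_w+2n+1}=\beta_n^{\rm far}$.
> 3. If the last iteration would be a far step, use $\beta_{T-1}=0$ there.
>
> **Output:** $x^T$.

Our guarantees concern the iterates that follow near steps. Line 3 transfers them to either parity of $T$, because a plain gradient step does not increase $f$.

**Comparison to Existing Algorithms.** Non-monotone learning rates are known to improve heavy ball on certain quadratics (Goujaud et al., 2022) and gradient descent on strongly convex functions (Altschuler and Parrilo, 2023). Our learning rate is constant. Luner and Grimmer (2024) obtain a lower-order gain from one final extrapolation along $x^T-x^0$.

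The closest scheme is the alternated extrapolation of Iutzeler and Malick (2018), which has a negative coefficient and an $O(1/T^2)$ rate. It combines the last two updates with separate weights. In (1) individual updates are unavailable, and the schedule controls only one scalar multiplying their EMA.

### 3.2 Convergence Analysis

**Strongly Convex $f$.** A schedule of period two suffices.

**Theorem 1.** *Let Assumption 1 hold with $\mu>0$, let $K\ge2$, and put $k=\max\{K,\sqrt\kappa\}$. With*
$$
\beta_n^{\rm near}=\frac{k-1}{\gamma(k+1)}-(K-1),\qquad \beta_n^{\rm far}=(K-1)^2,
$$
*Algorithm 1 satisfies, for every $n\ge0$,*
$$
f(x^{T_w+2n+1})-f^\star\le6LR^2(1-1/k)^n.
$$

The proof is in Appendix A.2. For every $K\le\sqrt\kappa$, a pair of iterations achieves Nesterov's factor $1-1/\sqrt\kappa$. In comparison, Theorem 1 of Yau et al. gives $f(x^T)-f^\star=O((1-1/\sqrt{K\kappa})^T)$ for $K<\kappa$, using a constant $\beta_t\ge0$. At $K=\sqrt\kappa$, the convergence time drops from order $\kappa^{3/4}$ to order $\kappa^{1/2}$.

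**Non-strongly Convex $f$.** Here the amplitude of the alternation grows gradually. Set $k_0=j_{-1}=1$ and, for $n\ge0$,
$$
k_{n+1}=k_n+\tfrac14\min\{\delta k_n,\gamma\},\qquad j_n=\max\{1,\delta k_n/\gamma\}.\tag{4}
$$

**Theorem 2.** *Let Assumption 1 hold with $\mu=0$, and let $K\ge2$. With*
$$
\beta_n^{\rm near}=\frac{Kj_{n-1}-1}{k_n}-(K-1),\qquad \beta_n^{\rm far}=\frac{Kk_n-1}{j_n}-(K-1),
$$
*Algorithm 1 satisfies $f(x^{T_w+2n+1})-f^\star\le5LR^2/(2k_n^2)$ for every $n\ge0$. In particular,*
$$
f(x^T)-f^\star\le\frac{2560\,LR^2}{T^2}\qquad\text{for all }T\ge32K\ln K.
$$

The proof is in Appendix A.3. Both schedules take values in $[-(K-1),(K-1)^2]$. We have not optimized the numerical constants.

## 4 Lower Bounds

Recent lower bounds for gradient descent and heavy ball fix a schedule and then build an objective against it (Ma and Chen, 2026; Ma and Zhang, 2026). In the results below, the objective depends on the horizon $T$ but is fixed before the schedule. They therefore cover line searches, adaptive rules and randomized rules.

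We also use the classical bound (Nemirovsky, 1992). For each $T$ and $\kappa>1$, there is a quadratic instance of Assumption 1 on which every method that moves in the span of its gradients has
$$
\|x^T-x^\star\|\ge R\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T.\tag{5}
$$
Taking $\sqrt\kappa=2T+1$ gives $\mathcal E_T=\Omega(1/T^2)$ for convex problems.

### 4.1 Arbitrary Lookahead

**Theorem 3.** *Let $\gamma\in(0,1)$, $\kappa\ge2$ and $T\ge1$. There is an instance of Assumption 1 on $\mathbb R^2$ such that (1), with $\alpha_t=1/L$ and any real $\beta_0,\dots,\beta_{T-1}$, satisfies*
$$
\|x^T-x^\star\|\ge\frac R9\,\gamma^T\Big(1-\frac3{2\kappa}\Big)^T.
$$
*In particular, the instance with $\kappa=3T$ has $f(x^T)-f^\star\ge\gamma^{2T}LR^2/(2000\,T)$.*

The proof is in Appendix B.1. For $K\ge2$ and $T\le K$ we have $\gamma^{2T}\ge1/16$, so no schedule improves on the order of gradient descent.

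At $T=\lfloor\frac14(K-1)\ln K\rfloor$ we have $\gamma^{2T}\ge K^{-1/2}$. Hence $T^2\mathcal E_T\ge T/(2000\sqrt K)$, which is unbounded in $K$. The burn-in of Theorem 2 therefore cannot be reduced to $o(K\log K)$.

For $\mu>0$, Theorem 3 forces convergence time $\Omega(\min\{K,\kappa\})$, and (5) forces $\Omega(\sqrt\kappa)$. The better of Theorem 1 and gradient descent matches these bounds. This completes the last row of Table 1.

The closest earlier result is due to Kuruzov et al. (2026). They show that exact subspace minimization with a bounded window can be uniformly accelerated only if its memory forgets at rate $\Omega(1/\sqrt\kappa)$. We find the same threshold, $K\asymp\sqrt\kappa$. Their argument relies on exact minimization at every step, so it does not constrain arbitrary schedules in (1).

### 4.2 Lookahead with Limited Pessimism

The next bound also applies to filters other than the EMA. For an integer $M\ge1$, an *optimistic low-pass lookahead of horizon $M$* replaces the query in (1) by
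$$
y^t=x^t+\sum_{i=1}^th_{t,i}(x^i-x^{i-1}),\tag{6}
$$
where $h_{t,i}\ge0$, and $h_{t,i'}\le3h_{t,i}$ whenever $\max\{0,t-M\}<i\le i'\le t$.

This class contains nonnegative combinations of EMAs with memories at least $M$, since $\gamma^{-(K-1)}\le e$. It also contains extrapolation along $x^t-x^{t-M}$ at any set of iterations, and hence the periodic long-horizon lookahead discussed by Yau et al.

**Theorem 4.** *Let $\kappa\ge5$ and $T\ge1$. Allow any learning rates $\alpha_t\ge0$ with $\sum_{t<T}\alpha_t\le T/L$, and fix one of the following classes.*

*(a) Recursion (1) with all $\beta_t\ge-b$, where $0\le b\le K-1$. Put $N=1+(1+b)(T-1)/K$ and $S=T$.*

*(b) Optimistic low-pass lookahead of horizon $M$. Put $N=1+2T/M$ and $S=3T$.*

*There is a quadratic instance of Assumption 1, of dimension at most $T+2$, on which every run in the class satisfies*
$$
\|x^T-x^\star\|\ge R\exp\Big(-\max\big\{28S/\kappa,\ 11\sqrt{NS/\kappa}\big\}\Big).
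$$
*In particular, the instance with $\kappa=121NS$ has $f(x^T)-f^\star\ge LR^2/(1800NS)$.*

The proof is in Appendices B.2 and B.3. By part (a), a convex guarantee $CLR^2/T^2$ for all large $T$ requires $1+b\ge K/(1800C)$. The negative steps in Theorem 2 thus have the smallest possible order.

For $b=0$, the strongly convex bound is matched by the better of gradient descent and Theorem 1 of Yau et al. The convex bound is matched by adding a warm-up to their Lyapunov argument.

**Proposition 5.** *Let Assumption 1 hold with $\mu=0$. Set $\beta_t=0$ for $t<\lceil2K\rceil$ and $\beta_t=\frac{t+1-K}{t+1+4K}$ afterwards. Then (1) satisfies*
$$
f(x^T)-f^\star\le82LR^2\min\{1/T,K/T^2\}\qquad\text{for all }T\ge1.
$$

The proof is in Appendix A.4. This completes the third row of Table 1. By Theorem 4(b), no optimistic low-pass filter of horizon $M$ improves on the order attained by the EMA with $K=M$.

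## 5 Conclusion

For exact gradient descent with learning rate $1/L$, the memory of EMA-Nesterov has a multiplicative cost under optimistic lookahead and an additive cost under signed lookahead. Our bounds match up to constants in the regimes of Table 1. For real schedules on convex problems, we have not determined the optimal error at horizons $K<T<32K\ln K$. The signed schedules use large steps, and we make no claim about their behavior under gradient noise.

## A Convergence Proof

**Notation.** In both appendices we normalize $L=1$, $x^\star=0$ and $f^\star=0$.

### A.1 One Pair of Iterations

We analyze a near step and a far step together, in the manner of one accelerated proximal gradient step (Auslender and Teboulle, 2006; Beck and Teboulle, 2009). For a point $y$ with gradient $g$, write
$$
y^+=y-g,\qquad\hat f(y)=f(y)-\tfrac12\|g\|^2.
$$
The quantity $\hat f$ is familiar from analyses of the optimized gradient method of Kim and Fessler (2016). For every $p$,
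$$
f(p)\le\hat f(y)+\tfrac12\|p-y^+\|^2,\tag{7}
$$
$$
\langle g,y^+-p\rangle\ge\hat f(y)-f(p)-\tfrac12\|g\|^2+\tfrac\mu2\|y-p\|^2,\tag{8}
$$
$$
\langle g,y^+-p^+\rangle\ge\hat f(y)-\hat f(p).\tag{9}
$$
These are rearrangements of, respectively, the descent lemma, strong convexity, and the standard inequality $f(p)\ge f(y)+\langle g,p-y\rangle+\frac12\|\nabla f(p)-g\|^2$.

Our Lyapunov function also uses an EMA of function values. Define
$$
H_0=f(x^0),\qquad H_{t+1}=\gamma H_t+\delta\hat f(y^t),\qquad F_t=f(z^t),\qquad E_t=H_t-F_t.
$$
By (2), $z^t=\gamma^tx^0+\sum_{i<t}\delta\gamma^{t-1-i}(y^i)^+$. Jensen's inequality and (7) give $E_t\ge0$. Average (8) at $p=x^0$ and (9) at $p=y^i$ with these same weights, and drop the term in $\mu$. This gives, for every $y$,
$$
\langle g,y^+-z^t\rangle\ge\hat f(y)-H_t-\tfrac{\gamma^t}2\|g\|^2.\tag{10}
$$

**Lemma 1.** *Suppose that $\gamma^t\le\delta$, $1\le j\le k$, $\theta_{t+1}=(k-\delta)/j$ and $s:=\delta(k+j-\delta)/j\le1$. Put*
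$$
v=z^t+k(y^t-z^t),\qquad B=j^2/\delta,\qquad C=k(k+j)/s,
$$
$$
\Psi=\tfrac12\|v\|^2-\tfrac{k\mu}2\|y^t\|^2+(C-k-j)F_t+\gamma(B-j)E_t.
$$
*Then $k^2f(x^{t+1})\le\Psi$, and*
$$
\tfrac12\|z^{t+2}+(j-\delta)u^{t+2}\|^2+CF_{t+2}+BE_{t+2}\le\Psi.
$$

*Proof.* Let $g=\nabla f(y^t)$, $g'=\nabla f(y^{t+1})$, $v'=v-kg$ and $v''=v'-jg'$. By (3) and the choice of $\theta_{t+1}$,
$$
\begin{aligned}
v'&=x^{t+1}+(k-1)(x^{t+1}-z^t)=z^{t+1}+j(y^{t+1}-z^{t+1}),\\
v''&=x^{t+2}+(j-1)(x^{t+2}-z^{t+1})=z^{t+2}+(j-\delta)u^{t+2}.
\end{aligned}
$$

*The near step.* Applying (8) at $p=0$ and $p=z^t$ gives
$$
\begin{aligned}
\tfrac12\|v\|^2-\tfrac12\|v'\|^2&=k\langle g,v'\rangle+\tfrac{k^2}2\|g\|^2\\
&\ge k^2\hat f(y^t)-k(k-1)F_t+\tfrac{k\mu}2\|y^t\|^2.
\end{aligned}\tag{11}
$$
The first claim follows, since $f(x^{t+1})\le\hat f(y^t)$, $C-k-j\ge k(k-1)$ and $B\ge j$.

*The far step.* Apply (9) at $p=0$ and (10) at time $t+1$, where $\gamma^{t+1}\le\gamma\delta$. This gives
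$$
\begin{aligned}
\tfrac12\|v'\|^2-\tfrac12\|v''\|^2&=j\langle g',v''\rangle+\tfrac{j^2}2\|g'\|^2\\
&\ge j^2\hat f(y^{t+1})-j(j-1)H_{t+1}+\tfrac{j^2(1-\gamma\delta)}2\|g'\|^2\\
&=BH_{t+2}-(B-j)\big(\gamma H_t+\delta\hat f(y^t)\big)+\tfrac{j^2(1-\gamma\delta)}2\|g'\|^2.
\end{aligned}\tag{12}
$$
In the sum of (11) and (12), the coefficient of $\hat f(y^t)$ is
$$
D:=k^2-\delta(B-j)=k^2-j(j-\delta)\in(0,k^2].
$$

*The pivot.* Since $s=\delta(1+\theta_{t+1})$, (2) gives $z^{t+2}=(1-s)z^t+s\big(x^{t+1}-\frac\delta sg'\big)$. By convexity and (7),
$$
D\hat f(y^t)\ge\frac Ds\big(F_{t+2}-(1-s)F_t\big)-\frac{D\delta^2}{2s^2}\|g'\|^2.\tag{13}
$$
The condition $s\le1$ implies $j\ge\delta k$, so $k+j-\delta\ge k+\gamma j\ge k(1+\gamma\delta)$. Using $\gamma\delta\le1/4$, we obtain
$$
\frac{D\delta^2}{s^2}=\frac{j^2D}{(k+j-\delta)^2}\le\frac{j^2}{(1+\gamma\delta)^2}\le j^2(1-\gamma\delta).
$$
The gradient term in (12) therefore absorbs the one in (13). Combining (11)–(13),
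$$
\tfrac12\|v''\|^2+\tfrac DsF_{t+2}+BH_{t+2}\le\tfrac12\|v\|^2-\tfrac{k\mu}2\|y^t\|^2+\big(\tfrac Ds-D+k^2-k\big)F_t+\gamma(B-j)H_t.
$$
Now substitute $H=F+E$. Since $D+sB=k(k+j)$, the coefficient of $F_{t+2}$ is $C$. Since $k^2-D=\delta(B-j)$, the coefficient of $F_t$ is $C-k-j$. This proves the second claim. $\square$

**The warm-up.** Gradient descent satisfies $\|x^t\|\le R$ and $f(x^t)\le R^2/(2\max\{1,t\})$; see Beck and Teboulle (2009). Thus $H_{\lceil K\rceil}\le R^2/2$, and the next $\lceil K\ln K\rceil$ values entering $H$ are at most $R^2/(2K)$. As $\gamma^{K\ln K}\le1/K$, at $t=T_w$ we have
$$
\gamma^t\le\delta,\qquad H_t\le R^2/K,\qquad\|x^t\|,\|z^t\|\le R,\qquad\|u^t\|\le2R.\tag{14}
$$

### A.2 Strongly Convex (Theorem 1)

Put $j=(k-\delta)/(K-1)$. Then $1\le j\le k$, because $k\ge K\ge2$. Also $j-\delta=(k-1)/(K-1)$. At $t=T_w+2n$, the schedule gives
$$
\theta_t=\frac{j-\delta}{k+1},\qquad\theta_{t+1}=K-1=\frac{k-\delta}j.
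$$
Hence Lemma 1 applies with $s=1$ and $C=k(k+j)$. Define
$$
w^t=z^t+(j-\delta)u^t,\qquad\Phi_t=\tfrac12\|w^t\|^2+CF_t+BE_t.
$$
We have $w^t=z^t+(k+1)(y^t-z^t)$, so $v=(1-\frac1k)w^t+\frac1ky^t$. Convexity of the squared norm and $k\mu\ge1/k$ give
$$
\|v\|^2-k\mu\|y^t\|^2\le(1-1/k)\|w^t\|^2.
$$
Moreover, $C-k-j=(1-1/k)C$ and $\gamma\le1-1/k$. Thus $\Psi\le(1-1/k)\Phi_t$, and Lemma 1 yields
$$
\Phi_{t+2}\le(1-1/k)\Phi_t,\qquad k^2f(x^{t+1})\le\Phi_t.
$$
Finally, $C\le2k^2$ and $B\le Kk^2/(K-1)^2\le2k^2$. By (14), $\|w^{T_w}\|\le3kR$ and $H_{T_w}\le R^2/2$. Hence $\Phi_{T_w}\le6k^2R^2$, which proves the theorem. $\square$

### A.3 General Convex (Theorem 2)

At $t=T_w+2n$, the schedule gives $\theta_t=(j_{n-1}-\delta)/k_n$ and $\theta_{t+1}=(k_n-\delta)/j_n$. We have $1\le j_n\le k_n$, and $s\le1$ follows from $\delta k_n\le\gamma j_n$. So Lemma 1 applies with $(k,j)=(k_n,j_n)$. Its quantities are $\Psi_n$ and
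$$
v_n=z^t+(j_{n-1}-\delta)u^t,\qquad B_n=Kj_n^2,\qquad C_n=Kj_nk_n\chi_n,
$$
where $\chi_n=(k_n+j_n)/(k_n+j_n-\delta)$ is nonincreasing and at most 2.

From (4), $0\le j_{n+1}-j_n\le\delta/4$ and $j_n(k_{n+1}-k_n)=\delta k_n/4$. Consequently,
$$
\begin{aligned}
B_{n+1}-B_n&\le2Kj_{n+1}(j_{n+1}-j_n)\le j_{n+1},\\
C_{n+1}-C_n&\le2K\big[k_{n+1}(j_{n+1}-j_n)+j_n(k_{n+1}-k_n)\big]\le k_{n+1}.
\end{aligned}
$$
It follows from Lemma 1 that
$$
\Psi_{n+1}\le\tfrac12\|v_{n+1}\|^2+C_nF_{t+2}+B_nE_{t+2}\le\Psi_n.
$$
Since $v_0=x^{T_w}$ and $B_0,C_0\le2K$, (14) gives $\Psi_0\le\frac52R^2$. Therefore $f(x^{T_w+2n+1})\le5R^2/(2k_n^2)$.

While $k_n<K-1$, it grows by the factor $1+1/(4K)\ge e^{2/(9K)}$. Hence $k_n\ge K-1$ for $n\ge n_0:=\lceil\frac92K\ln K\rceil$. From then on its increments are $\gamma/4\ge1/8$.

Let $T\ge32K\ln K$, and take the largest $n$ with $T_w+2n+1\le T$. Since $K+6\le6K\ln K$ for $K\ge2$,
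$$
2(n-n_0)\ge T-(10K\ln K+K+6)\ge T-16K\ln K\ge T/2.
$$
Thus $k_n\ge T/32$ and $f(x^T)\le f(x^{T_w+2n+1})\le2560R^2/T^2$. $\square$

### A.4 Nonnegative Schedules (Proposition 5)

The Lyapunov function below has the form used in Appendix B.2 of Yau et al. (2026). The warm-up keeps its initial value independent of $K$.

Let $T_0=\lceil2K\rceil\le3K$. For $T\le T_0$, the claim follows from $f(x^T)\le R^2/(2T)$. Put $k_t=1+\delta(t+1)/4$, and for $t\ge T_0$ define
$$
\rho_t=\frac t{\delta t-\gamma}\in[K,2K],\qquad A_{t+1}=\rho_tk_t^2,\qquad v^t=z^t+(k_{t-1}-\delta)u^t=x^t+\tfrac{\delta t}4u^t.
$$
The schedule gives $\theta_t=(k_{t-1}-\delta)/k_t$, so (3) yields $v^{t+1}=v^t-k_tg$ with $g=\nabla f(y^t)$. It also gives $A_{t+1}y^t=(A_{t+1}-k_t)x^t+k_tv^t$.

Apply (8) at $p=0$ and $p=x^t$, with weights $k_t$ and $A_{t+1}-k_t$. Since $A_{t+1}\ge k_t^2$,
$$
A_{t+1}f(x^{t+1})-(A_{t+1}-k_t)f(x^t)\le k_t\langle g,v^t\rangle-\tfrac{A_{t+1}}2\|g\|^2\le\tfrac12\|v^t\|^2-\tfrac12\|v^{t+1}\|^2.
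$$
As $\rho_t$ is nonincreasing, $A_{t+1}-A_t\le2K(k_t^2-k_{t-1}^2)\le k_t$ for $t>T_0$. The inequalities therefore telescope.

At $t=T_0$ we have $k_t\le2$, $A_{t+1}\le8K$, $f(x^t)\le R^2/(4K)$ and $\|v^t\|\le5R/2$. Hence $A_Tf(x^T)\le41R^2/8$ for $T>T_0$. For these $T$, $A_T\ge T^2/(16K)$ and $K/T^2\le1/T$, which proves the claim. $\square$

## B Lower Bound Proof

### B.1 Arbitrary Lookahead (Theorem 3)

We confine the iterates to a triangle so small that the pivot cannot reach it in $T$ steps. The lookahead line then stays nearly horizontal, while progress requires vertical motion. Squared distances to polygons were used by Goujaud et al. (2025) to construct cycles of the heavy-ball method.

Let $\mu=1/\kappa$, $q=1-\mu$ and $r=\gamma^TR/4$. Define
$$
\mathcal C=\{p\in\mathbb R^2:|p_1|\le p_2\},\qquad\Delta=\{p\in\mathcal C:p_2\le r\},
$$
$$
f(x)=\tfrac\mu2\|x\|^2+\tfrac q2\operatorname{dist}(x,\Delta)^2,\qquad x^0=(-R,0).
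$$
Let $\Pi$ be the projection onto $\Delta$. Half the squared distance is convex, with 1-Lipschitz gradient $x-\Pi(x)$. So Assumption 1 holds with $x^\star=0$, and
$$
x^{t+1}=q\,\Pi(y^t)\in\Delta
$$
whatever $y^t$ is. It follows that $z^t\in\gamma^tx^0+(1-\gamma^t)\Delta$. Hence $z_1^t\le-3r$ and $0\le z_2^t\le r$ for $t\le T$.

For $1\le t\le T$, write the line through $z^{t-1}$ and $x^t$ as $p_2=c_t+\sigma_tp_1$. The preceding bounds give $|\sigma_t|\le1/2$. By (2), this line contains $z^t$ and $y^t$. We prove by induction that
$$
c_t\ge\tfrac r2\big(1-\tfrac32\mu\big)^t.\tag{15}
$$

*Case 1: $\Pi(y^t)$ lies on the top side of $\Delta$.* Then $x_2^{t+1}=qr$ and $|x_1^{t+1}|\le qr$. So $c_{t+1}\ge qr/2$, which implies (15) at time $t+1$.

*Case 2: $\Pi(y^t)$ lies below the top side.* The sets $\Delta$ and $\mathcal C$ agree near $\Pi(y^t)$, so this point is also the projection of $y^t$ onto $\mathcal C$. This cannot happen at $t=0$, where that projection is $(-R/2,R/2)\notin\Delta$.

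The cone $\mathcal C$ is self-dual, so $\Pi(y^t)-y^t\in\mathcal C$. The linear form $\varphi(p)=p_2-\sigma_tp_1$ is nonnegative on $\mathcal C$ and equals $c_t$ at both $y^t$ and $z^t$. Therefore $\varphi(x^{t+1})\ge qc_t$. The new line crosses the vertical axis at
$$
(0,c_{t+1})=z^t+\eta(x^{t+1}-z^t),\qquad\eta=\frac{|z_1^t|}{|z_1^t|+x_1^{t+1}}\in\big(0,\tfrac32\big].
$$
Applying $\varphi$ and using $c_t\ge0$ gives $c_{t+1}\ge(1-\eta\mu)c_t\ge(1-\frac32\mu)c_t$. This proves (15).

Since $x^T$ lies on the last line,
$$
\|x^T\|\ge\frac{c_T}{\sqrt{5/4}}\ge\frac R9\gamma^T\big(1-\tfrac32\mu\big)^T.
$$
For $\mu=1/(3T)$, the second claim follows from $f(x)\ge\frac\mu2\|x\|^2$ and $(1-\frac1{2T})^{2T}\ge\frac14$. $\square$

### B.2 Reduction of Lookahead Algorithms into Polynomial Form

Fix the realized coefficients of a run in either class of Theorem 4. Set $y^T=x^T$, which corresponds to $\theta_T=\gamma$ in (a) and $h_{T,i}=0$ in (b). The recursion is linear in the gradients, so
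$$
y^t=x^0-\sum_{s<t}\alpha_sW(s,t)\nabla f(y^s),\tag{16}
$$
where $W(s,t)$ is the response at time $t$ to a unit impulse at time $s$. The key property is that this response is nearly supermultiplicative over short time spans.

**Lemma 2.** *We have $W\ge0$ and, for $0\le s<\tau<t\le T$,*
$$
W(s,t)\ge\pi(s,\tau,t)\,W(s,\tau)W(\tau,t).
$$
*In (a), $\pi=\theta_*^{\tau-s}$ with $\theta_*=1-(1+b)\delta$. In (b), $\pi=\frac13\mathbf 1\{t-s\le M\}$.*

*Proof.* (a) We have $\theta_i\ge\theta_*\ge0$. Put $U(s,t)=\prod_{i=s+1}^t\theta_i$. By (2),
$$
W(s,t)=U(s,t)+\delta\sum_{i=s}^{t-1}U(s,i).
$$
Dropping the terms with $i<\tau$ gives $W(s,t)\ge U(s,\tau)W(\tau,t)$. Also $\theta_*^{\tau-i}U(s,i)\le U(s,\tau)$ for $s\le i<\tau$, and $\delta\le1-\theta_*$. Hence
$$
\theta_*^{\tau-s}W(s,\tau)\le U(s,\tau)\Big(\theta_*^{\tau-s}+\delta\sum_{i=s}^{\tau-1}\theta_*^{i-s}\Big)\le U(s,\tau).
$$

(b) The increments caused by an impulse at time $s$ satisfy
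$$
d_s^{s+1}=1,\qquad d_s^{l+1}=\sum_{i=s+1}^lh_{l,i}d_s^i\ge0\quad(l>s),\qquad W(s,t)=\sum_{i=s+1}^{t+1}d_s^i.
$$
Suppose that $t-s\le M$, and put $w=W(s,\tau)$. We show by induction on $l$ that $d_s^{l+1}\ge\frac w3d_\tau^{l+1}$ for $\tau<l\le t$.

For $s<i\le\tau+1$, the horizon condition gives $h_{l,i}\ge h_{l,\tau+1}/3$. Using the induction hypothesis for the remaining terms,
$$
d_s^{l+1}\ge\frac w3h_{l,\tau+1}+\frac w3\sum_{i=\tau+2}^lh_{l,i}d_\tau^i=\frac w3d_\tau^{l+1}.
$$
Summing over $l$ gives $W(s,t)\ge w+\frac w3(W(\tau,t)-1)\ge\frac w3W(\tau,t)$. $\square$

Let $\mathcal P$ be the set of polynomials $P(\lambda)=\sum_{p=0}^Ta_p(-\lambda)^p$ such that
$$
a_0=1,\qquad a_p\ge0,\qquad(p-N)a_p\le Sa_{p-1}\quad(1\le p\le T).\tag{17}
$$

**Lemma 3.** *On $f(x)=\frac12\sum_i\lambda_ix_i^2$, every run in the class satisfies $x_i^T=P(\lambda_i)x_i^0$ for all $i$, for some $P\in\mathcal P$.*

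*Proof.* For $J=\{t_1<\dots<t_p\}\subseteq\{0,\dots,T-1\}$, put $t_{p+1}=T$ and
$$
\omega(J)=\prod_{i=1}^p\alpha_{t_i}W(t_i,t_{i+1}).
$$
Iterating (16) gives the stated representation with $a_p=\sum_{|J|=p}\omega(J)\ge0$ and $a_0=1$.

For $2\le i\le p$, let $\pi_i=\pi(t_{i-1},t_i,t_{i+1})$. Lemma 2 gives
$$
\pi_i\,\omega(J)\le\alpha_{t_i}\,\omega(J\setminus\{t_i\}).
$$
The map $(J,i)\mapsto(J\setminus\{t_i\},t_i)$ is injective, and $\sum_t\alpha_t\le T$. Therefore
$$
\sum_{|J|=p}\omega(J)\sum_{i=2}^p\pi_i\le Ta_{p-1}.
$$
In (a), Bernoulli's inequality gives $\sum_i\pi_i\ge p-1-(1-\theta_*)(t_p-t_1)\ge p-N$.

In (b), the spans $t_{i+1}-t_{i-1}$ sum to at most $2T$, so at most $2T/M$ of them exceed $M$. This gives $\sum_i\pi_i\ge(p-N)/3$.

In both cases (17) follows. $\square$

### B.3 Lookahead with Limited Pessimism (Theorem 4)

Condition (17) makes $P$ behave near the origin like a polynomial of degree $O(N)$. The use of a growth bound in place of the degree follows the theory of Bernstein classes (Roytwarf and Yomdin, 1997). The product $NS$ parallels Borwein's (1985) Markov inequality for polynomials with restricted zeros.

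Put $\mu=1/\kappa\le1/5$. In both classes, $1\le N\le S$.

**Lemma 4.** *Every $P\in\mathcal P$ satisfies*
$$
\max_{[\mu,1]}|P|\ge\varrho:=\exp\big(-\max\{28S\mu,\,11\sqrt{NS\mu}\}\big).
$$

*Proof.* Let $Q(r)=P(-r)$ for $r\ge0$. This function is nondecreasing, and $|P(\lambda)|\le Q(|\lambda|)$ for complex $\lambda$. Multiplying (17) by $r^p$ and summing gives $rQ'(r)\le(N+Sr)Q(r)$. Hence
$$
\ln\frac{Q(r_2)}{Q(r_1)}\le N\ln\frac{r_2}{r_1}+S(r_2-r_1)\qquad(0<r_1\le r_2).\tag{18}
$$
Put $\ell=\max\{\mu,N/(7S)\}\le1/5$, and define
$$
\lambda(\zeta)=\mu+\ell(2-\zeta-\zeta^{-1}),\qquad\psi(\sigma)=\ln\max_{|\zeta|=e^\sigma}|P(\lambda(\zeta))|.
$$
By Hadamard's three-circles theorem, $\psi$ is convex. We estimate it at four points.

- The unit circle maps onto $[\mu,\mu+4\ell]\subseteq[\mu,1]$, so $\psi(0)\le\ln\max_{[\mu,1]}|P|$.
- The function $\lambda(e^\sigma)=\mu-4\ell\sinh^2(\sigma/2)$ vanishes at some $\sigma_0$ with $0<\sigma_0\le\sqrt{\mu/\ell}\le1$. Since $P(0)=1$, we have $\psi(\sigma_0)\ge0$.
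- Since $\lambda(4)\le-5\ell/4$, we have $\psi(\ln4)\ge\ln Q(5\ell/4)$.
- Since $|\lambda(\zeta)|\le20\ell$ for $|\zeta|=16$, we have $\psi(\ln16)\le\ln Q(20\ell)$.

As $\sigma_0<\ln4$, convexity and (18) give
$$
\frac{-\psi(0)}{\sigma_0}\le\frac{\psi(\sigma_0)-\psi(0)}{\sigma_0}\le\frac{\psi(\ln16)-\psi(\ln4)}{\ln4}\le2N+14S\ell\le28S\ell.
$$
Thus $-\psi(0)\le28S\sqrt{\mu\ell}$. The claim follows because $28/\sqrt7<11$. $\square$

It remains to find one quadratic that works for all runs. We use the duality argument familiar from lower bounds for Krylov methods (Nemirovsky, 1992).

Equip the real polynomials of degree at most $T$ with the maximum norm on $[\mu,1]$. The set $\mathcal P$ is convex because (17) is linear in the coefficients. By Lemma 4, it is disjoint from the open ball of radius $\varrho$ about zero. Separation gives a linear functional $\Lambda$ of norm one with $\Lambda(P)\ge\varrho$ for all $P\in\mathcal P$.

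The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem,
$$
\Lambda(P)=\sum_{i=1}^{T+2}\nu_i\epsilon_iP(\lambda_i),\qquad\lambda_i\in[\mu,1],\quad\epsilon_i=\pm1,\quad\nu_i\ge0,\quad\sum_i\nu_i=1.
$$
Take $f(x)=\frac12\sum_i\lambda_ix_i^2$ and $x_i^0=R\sqrt{\nu_i}$. By Lemma 3 and the Cauchy–Schwarz inequality, every run satisfies
$$
\|x^T\|^2=R^2\sum_i\nu_iP(\lambda_i)^2\ge R^2\Lambda(P)^2\ge R^2\varrho^2.
$$
For $\mu=1/(121NS)$ we have $\varrho=1/e$, and therefore
$$
f(x^T)\ge\frac{\mu R^2}{2e^2}\ge\frac{R^2}{1800NS}.\qquad\square
$$
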